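\documentclass{llncs}
\usepackage{amsfonts,amsmath}
\usepackage{fullpage}
\newcommand{\UC}{\textnormal{\textsc{UC}}}
\newcommand{\EC}{\textnormal{\textsc{EC}}}
\newcommand{\SUM}[1]{\textnormal{$#1$-\textsc{SUM}}}

\title{Scheduling Two Agents on a Single Machine:\\ Equivalences with $k$-SUM and Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Two agents share a single machine. The first owns $n$ jobs, the second owns $k$ jobs, and each wants its own criterion to meet a given bound. Hermelin, Kubitza, Shabtay, Talmon and Woeginger classified most of these problems with respect to the parameter $k$, and left two cases open. In both, the criterion of the second agent is the total weighted completion time. That of the first is either the number of tardy jobs or the weighted number of just-in-time jobs. We show that with numbers encoded in binary both problems are W[1]-hard, even if the jobs of the second agent are identical. We solve both in $k^{O(k)}n^{k/2}$ time up to a polynomial factor, where the previous algorithm for tardy jobs had exponent $2k+1$. Moreover, both are equivalent to $k$-SUM: for every $c\ge 0$, a running time of $f(k)\,|I|^{ck+o(k)}$ on instances of size $|I|$ is possible for all three problems or for none. The same authors asked whether integer programming can be avoided when both criteria are sums of completion times. We show that if all weights, or all processing times, are equal to one, then this problem has exactly the same dependence on $k$ as separable convex integer programming with equality constraints and $k$ variables whose ranges are given in unary.
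\end{abstract}

\section{Introduction}

In multi-agent scheduling, several owners of jobs compete for the same machine, and each judges a schedule only by what happens to its own jobs~\cite{book}. Competition is computationally expensive. A single agent can minimize its total weighted completion time by sorting~\cite{Smith}, and its number of tardy jobs by a greedy rule~\cite{Moore}. If one agent has the first criterion and another has the second, deciding whether both can be satisfied is NP-hard~\cite{CYG}.

Often one of the agents has only a few jobs, say $k$, and one would hope that these can be fitted into the schedule of the other at a modest cost. Parameterized complexity makes this hope precise. It asks whether the effect of $k$ on the running time can be confined to a factor $f(k)$ in front of a fixed polynomial. When it cannot, the next question is how fast the degree of the polynomial has to grow with $k$.

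Hermelin, Kubitza, Shabtay, Talmon and Woeginger~\cite{HKSTW} started this analysis for three criteria: the weighted sum of completion times, the weighted number of tardy jobs, and the weighted number of just-in-time (JIT) jobs. Every case that they classified is either fixed-parameter tractable (FPT), or NP-hard already for $k\le 1$. They singled out three remaining questions. The first two ask for the parameterized complexity of
\begin{align*}
\UC:&\quad 1\,\big\vert\,\textstyle\sum U_j^{(1)}\le A_1,\ \sum w_j^{(2)}C_j^{(2)}\le A_2\,\big\vert\,,\\
\EC:&\quad 1\,\big\vert\,\textstyle\sum w_j^{(1)}E_j^{(1)}\ge A_1,\ \sum w_j^{(2)}C_j^{(2)}\le A_2\,\big\vert\,,
\end{align*}
where agent 1 counts tardy jobs in \UC{} and weighted JIT jobs in \EC. For \UC{} they gave an $O(k!\,n^{2k+1}\log n)$-time algorithm, and they also asked about its variants with unit weights or unit processing times. The third question concerns their two FPT algorithms for the case where both criteria are sums of completion times. Both call Lenstra's algorithm~\cite{Lenstra}, and the question is whether they can be improved, in particular by doing without integer programming.

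Our aim is to address these questions by identifying the problems behind them with two basic problems of algorithm design, \SUM{k} and integer programming.

\subsection{Our contribution}

Our main result is that \UC{} and \EC{} are equivalent to \SUM{k}, down to the leading constant in the exponent. Below, $n$ is the number of jobs of agent 1 and $|I|$ is the size of the instance, with numbers in binary (see Section~\ref{sec:pre}).
\begin{enumerate}
\item \emph{Hardness.} \UC{} and \EC{} are W[1]-hard with respect to $k$, even if the jobs of agent 2 are identical. Under the Exponential Time Hypothesis (ETH), neither has an $f(k)\,|I|^{o(k)}$-time algorithm (Theorems~\ref{thm:UChard} and~\ref{thm:EChard}).
\item \emph{Algorithms.} Both problems are solvable in $k^{O(k)}n^{k/2}|I|^{O(1)}$ time (Theorems~\ref{thm:UC} and~\ref{thm:EC}).
\item \emph{Equivalence.} For every real $c\ge0$, each of the two problems is solvable in $f(k)\,|I|^{ck+o(k)}$ time if and only if \SUM{k} is (Theorems~\ref{thm:UC} and~\ref{thm:EC}). So the constant $1/2$ above can be lowered exactly as far as it can be lowered for \SUM{k}. This statement needs no hypothesis.
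\item \emph{Unit processing times.} \UC{} is solvable in polynomial time if agent 2 has unit processing times, and it is FPT if agent 1 does (Theorem~\ref{thm:unit}).
\item \emph{Integer programming.} Suppose both criteria are weighted sums of completion times, and either all weights or all processing times are one. For every non-decreasing $f$, this problem is solvable in $f(k)\,|I|^{O(1)}$ time if and only if the same holds for separable convex integer programs with equality constraints and $k$ variables of unary range (Theorem~\ref{thm:IP}).
\end{enumerate}
Items 1--4 settle the first two questions of~\cite{HKSTW}. The third question has no formal statement, but item 5 answers it in the following sense: any algorithm for either of the two problems in that question also solves these integer programs, with the same dependence on $k$.

Most of the work goes into \UC. The algorithm of~\cite{HKSTW} guesses two numbers for each job of agent 2: its place in the due date order, and the number of early jobs before it. We show that the second number suffices, and that the first is replaced by a monotone map from one completion time of agent 2 to the next. These maps have polynomially many linear pieces, and by monotonicity so do their compositions. Hence a part of a schedule can be listed without knowing when it starts, which is what a reduction to \SUM{k} requires. In the other direction, our scheduling gadget can only choose from lists with increasing differences. We bring arbitrary lists to this form, at the price of twelve more jobs of agent 2, by means of the four-square theorem.

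As in~\cite{HKSTW}, the sections follow the criterion of agent 1. Section~\ref{sec:C} treats completion times, Section~\ref{sec:U} tardy jobs, and Section~\ref{sec:E} JIT jobs.

\subsection{Related work}

Two-agent scheduling goes back to Baker and Smith~\cite{BS} and Agnetis \emph{et al.}~\cite{AMPP}. The latter left open the classical complexity of \UC{} with unit weights. Ng \emph{et al.}~\cite{NCY} gave a pseudo-polynomial algorithm for it and proved NP-hardness under a high-multiplicity encoding. Chen \emph{et al.}~\cite{CYG}, replacing a flawed proof in~\cite{LPW}, proved NP-hardness under the usual encoding, even for identical jobs of agent 2. For problems with a JIT agent see Shabtay \emph{et al.}~\cite{SDK}. In these hardness results $k$ grows with the input. We know of no earlier answer to the first two questions of~\cite{HKSTW}.

Mnich and van Bevern~\cite{MvB} survey parameterized scheduling. Reductions from \SUM{k} have been used there before, for example for JIT flow shops~\cite{HST}. Heeger and Hermelin~\cite{HH} proved that the single-agent weighted tardy jobs problem is W[1]-hard with respect to the number of distinct processing times or weights. For the dependence of integer programming on the number of variables, see Dadush \emph{et al.}~\cite{DER}, who study variables of polynomial range, and Reis and Rothvoss~\cite{RR}. The tools that we borrow are credited where they are used.

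\section{Preliminaries}
\label{sec:pre}

\subsection{Scheduling notation and problem definitions}

Agent 1 owns a set $\mathcal J$ of $n$ jobs, and agent 2 owns $k$ jobs. To save superscripts, we write $p_j$, $d_j$ and $w_j$ for the processing time (or \emph{length}), due date and weight of job $j\in\mathcal J$. We write $q_g$, $v_g$ and $C_g$ for the length, weight and completion time of job $g$ of agent 2. All job data are positive integers. For $S\subseteq\mathcal J$ let $p(S)=\sum_{j\in S}p_j$.

A \emph{schedule} processes all jobs without preemption in disjoint subintervals of $(0,\infty)$. Idle time is allowed. A job of agent 1 is \emph{early} if it completes by its due date, \emph{tardy} otherwise, and \emph{JIT} if it completes exactly at its due date. A schedule is \emph{feasible} if it meets the bounds of both agents. In \UC{} this means that at most $A_1$ jobs of agent 1 are tardy and $\sum v_gC_g\le A_2$. In \EC{} it means that the JIT jobs of agent 1 have total weight at least $A_1$ and $\sum v_gC_g\le A_2$. The \emph{EDD order} is the order of non-decreasing due dates, with ties broken by index.

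\subsection{Basic concepts in parameterized complexity theory}

The size $|I|$ of an instance is the number of integers in it times their largest bit length. A problem is FPT if it can be solved in $f(k)\,|I|^{O(1)}$ time for a computable $f$, and a W[1]-hard problem is not FPT unless FPT${}={}$W[1]. Except in Section~\ref{sec:C}, $f$ denotes some computable function, which may change from one occurrence to the next.

\begin{definition}[The \SUM{k} problem]
Given non-empty sets $X_1,\dots,X_k$ of non-negative integers and an integer $z\ge0$, decide whether there are $x_1\in X_1,\dots,x_k\in X_k$ with $x_1+\dots+x_k=z$.
\end{definition}

\SUM{k} is W[1]-hard~\cite{DF,ALW}, and under ETH it has no $f(k)\,|I|^{o(k)}$-time algorithm~\cite{PW}. We will also need a known way to replace an inequality by a few equations; see~\cite{VW,NLZ}.

\begin{lemma}
\label{lem:bits}
Given integers $r\ge1$ and $0\le Y<2^b$, one can list at most $2r(b+1)$ pairs $(s,T)$ such that for all non-negative integers $y_1,\dots,y_r$, we have $\sum_i y_i\le Y$ if and only if $\sum_i\lfloor y_i/2^s\rfloor=T$ for some listed pair.
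\end{lemma}

\begin{proof}
Let $D_s=\lfloor Y/2^s\rfloor-\sum_i\lfloor y_i/2^s\rfloor$. We list the pairs that express $D_0\in\{0,\dots,r-1\}$, and those that express $D_s\in\{r,\dots,2r-1\}$ for $0\le s\le b$. Each of these conditions implies $\sum_iy_i\le Y$, since each of the $r$ roundings loses less than one. Conversely, suppose that $D_0\ge r$. Since $D_b\le0$, there is an $s<b$ with $D_s\ge r>D_{s+1}$. Then $D_s\le 2D_{s+1}+1\le 2r-1$. \qed
\end{proof}

\section{Weighted Sum of Completion Times}
\label{sec:C}

Hermelin \emph{et al.}~\cite{HKSTW} proved that $1\,\big\vert\,\sum w_j^{(1)}C_j^{(1)}\le A_1,\ \sum w_j^{(2)}C_j^{(2)}\le A_2\,\big\vert\,$ is FPT if agent 1 has unit weights or unit processing times. We consider a special case of each. In the \emph{unit-weight problem} all jobs of both agents have weight one, and in the \emph{unit-length problem} they all have length one. We compare these with the following problem.

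\begin{definition}[The \textsc{Convex IP} problem]
The input consists of an integer matrix $A$ with $k$ columns, an integer vector $b$, an integer $F$, and convex functions $\psi_i:\{0,\dots,u_i\}\to\mathbb Z$ for $i=1,\dots,k$, given by their tables of values. Decide whether some integer vector $x$ with $0\le x\le u$ satisfies $Ax=b$ and $\sum_i\psi_i(x_i)\le F$.
\end{definition}

\subsection{A common form for the two scheduling problems}

\begin{lemma}
\label{lem:common}
The unit-weight problem and the unit-length problem are each equivalent, under polynomial-time reductions that preserve $k$, to the following problem. Given positive integers $s_1\le\dots\le s_n$ and $t_1\le\dots\le t_k$ and integers $B_1,B_2$, decide whether some $y\in\{0,\dots,n\}^k$ satisfies
\begin{equation}
\label{eq:common}
\sum_{g=1}^k t_gy_g\ge B_1\qquad\text{and}\qquad\sum_{g=1}^kG(y_g)\le B_2,\qquad\text{where } G(y)=s_1+\dots+s_y.
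\end{equation}
\end{lemma}

\begin{proof}
Idle time is of no use in either problem. With unit weights, let $s$ and $t$ be the lengths of the jobs of agents 1 and 2. Swapping two jobs of one agent so that the shorter comes first harms neither agent, so we may assume that each agent's jobs appear by non-decreasing length. Let $y_g$ be the number of jobs of agent 1 before job $g$ of agent 2. Up to additive constants, agent 1 pays $-\sum t_gy_g$ and agent 2 pays $\sum G(y_g)$.

With unit lengths, let $s$ and $t$ be the weights. Each agent's jobs may be assumed to appear by non-increasing weight. Let $y_g$ be the number of jobs of agent 1 after the job of weight $t_g$. Up to additive constants, agent 1 pays $\sum G(y_g)$ and agent 2 pays $-\sum t_gy_g$.

In both cases the schedules considered correspond to the non-decreasing vectors $y$. This restriction can be dropped, since sorting $y$ preserves the second sum in~(\ref{eq:common}) and does not decrease the first. \qed
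\end{proof}

\subsection{Equivalence with integer programming}

The next reduction gives the two agents jobs of almost the same lengths, in the spirit of the NP-hardness proof of Agnetis \emph{et al.}~\cite{AMPP}.

\begin{lemma}
\label{lem:IP}
\textnormal{\textsc{Convex IP}} reduces in polynomial time to problem~(\ref{eq:common}), with no increase in $k$.
\end{lemma}

\begin{proof}
Compute an integer $W\ge1$ that bounds the absolute value of every entry of $Ax-b$ for $0\le x\le u$. Multiplying the $j$th equation by $(2W+1)^j$ and adding gives one equivalent equation $\sum a_ix_i=T$. If $a_i<0$, substitute $u_i-x_i$ for $x_i$. If $a_i=0$ or $u_i=0$, fix $x_i$ at a minimizer of $\psi_i$. Replace variables with equal coefficients by their sum. The cost function of such a sum is the min-plus convolution of convex sequences, which is convex. After adjusting $T$ and $F$ we may thus assume that $0<a_1<\dots<a_k$ and $\psi_i(0)=0$.

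Let $E=\sum_{i}\sum_{j=1}^{u_i}|\psi_i(j)-\psi_i(j-1)|$ and $M=(k+1)E+|F|+1$. Put $t_i=Ma_i$. Let $s$ consist of the numbers $Ma_i+\psi_i(j)-\psi_i(j-1)$ for $1\le j\le u_i$, in lexicographic order of $(i,j)$. This sequence is positive and non-decreasing, by convexity and since $M>E$. With $U_i=u_1+\dots+u_{i-1}$, set
\[
B_1=MT+\sum_it_iU_i,\qquad B_2=MT+F+\sum_iG(U_i).
\]
For $y\in\{0,\dots,n\}^k$ let $x_i=y_i-U_i$ and $\rho_i=G(y_i)-G(U_i)-Ma_ix_i$. Then~(\ref{eq:common}) reads
\[
\sum_ia_ix_i\ge T\qquad\text{and}\qquad M\Big(\sum_ia_ix_i-T\Big)+\sum_i\rho_i\le F.
\]
If $0\le x_i\le u_i$, then $\rho_i=\psi_i(x_i)\ge-E$. Otherwise $\rho_i\ge M-E$, because the coefficients before $a_i$ are at most $a_i-1$ and those after it are at least $a_i+1$. Since $M-kE>F$, the two inequalities hold exactly when $0\le x\le u$, $\sum a_ix_i=T$ and $\sum\psi_i(x_i)\le F$. \qed
\end{proof}

For the converse, put $x_g=n-y_g$ in~(\ref{eq:common}). The first inequality takes the form $\sum t_gx_g\le Y$, and we may assume $Y\ge 0$. Its left-hand side is a sum of $kn$ terms, each equal to some $t_g$ or to zero. By Lemma~\ref{lem:bits}, it holds if and only if one of polynomially many equations $\sum_g\lfloor t_g/2^s\rfloor x_g=T$ holds. Since $G(n-x)$ is convex in $x$, each equation gives an instance of \textsc{Convex IP} with $k$ variables. Together with Lemmas~\ref{lem:common} and~\ref{lem:IP}, this proves the following.

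\begin{theorem}
\label{thm:IP}
Let $f$ be a non-decreasing function. If one of the unit-weight problem, the unit-length problem and \textnormal{\textsc{Convex IP}} is solvable in $f(k)\,|I|^{O(1)}$ time, then all three are, with the same $f$.
\end{theorem}

\section{Number of Tardy Jobs}
\label{sec:U}

We now turn to \UC. Let $e^*=\max\{0,n-A_1\}$ be the number of early jobs that agent 1 needs. Both the hardness proof and the algorithms use the following normal form.

\begin{lemma}
\label{lem:normal}
If there is a feasible schedule, then there is one with the same order of the jobs of agent 2 and without idle time, in which
(i) some $e^*$ jobs of agent 1, called \emph{selected}, are early and appear in EDD order;
(ii) the other jobs of agent 1 come last; and
(iii) every selected job $j$ that precedes job $g$ of agent 2 has $d_j<C_g$.
\end{lemma}

\begin{proof}
Select $e^*$ early jobs, move the other jobs of agent 1 to the end, and delete idle time. Among all schedules of this form that keep the selected jobs early and keep the order of agent 2, take one that minimizes $\sum v_gC_g$. If two consecutive selected jobs violate the EDD order, move the first directly behind the second. It stays early and no other job is delayed. Repeating this gives a minimizer that satisfies (i) and (ii). If (iii) failed, moving $j$ directly behind $g$ would keep $j$ early, delay no other job and decrease $C_g$, contradicting minimality. \qed
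\end{proof}

\subsection{Intractability with respect to $k$}

We reduce from \SUM{k} through an intermediate problem.

\begin{definition}[The \textsc{Prefix Sum} problem]
The input is a sequence of integers $0<\delta_1<\dots<\delta_m$, divided into $\kappa$ consecutive groups of $\ell$ terms each, and an integer $z'$ with $0\le z'\le\sum_i\delta_i$. Decide whether there are indices $i_g\in\{(g-1)\ell,\dots,g\ell\}$, for $g=1,\dots,\kappa$, such that the prefix sums $b_g=\sum_{(g-1)\ell<i\le i_g}\delta_i$ add up to $z'$.
\end{definition}

\begin{lemma}
\label{lem:prefix}
An instance $I$ of \SUM{k} can be turned in polynomial time into an equivalent instance of \textnormal{\textsc{Prefix Sum}} with $\kappa=k+12$ and size $k^{O(1)}|I|$.
\end{lemma}

\begin{proof}
Put $X_g=\{0\}$ for $k<g\le\kappa$, and let
\[
N=\max_g|X_g|,\qquad R=16\kappa^2N,\qquad \ell=2R,\qquad B=1+z+\sum_g\max X_g .
\]
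The range of $i_g$ is $\{o_g-R,\dots,o_g+R\}$, where $o_g=(2g-1)R$. Choose a map $a_g$ from this range to $X_g$ such that each element of $X_g$ equals $a_g(o_g-6x)$ for some $x\in\{0,\dots,N-1\}$. Let $F_g(i)=Bi^2+a_g(i)$, and define
\[
\delta_i=F_g(i)-F_g(i-1)\quad\text{for }(g-1)\ell<i\le g\ell,\qquad z'=z+\sum_{g=1}^{\kappa}\big(Bo_g^2-F_g(o_g-R)\big).
\]
Since $0\le a_g<B$, we have $(2i-2)B<\delta_i<2iB$, so the sequence is positive and increasing. Also $0\le z'\le\sum_i\delta_i$, because $F_g(o_g-R)<Bo_g^2$ and $F_g(o_g+R)>Bo_g^2+z$. There are $O(k^3N)$ terms, each polynomially bounded in $B$, $k$ and $N$. As some input number is at least $N-1$, the size bound follows.

The prefix sums telescope, so $\sum b_g=z'$ is equivalent to $B\sum_g(i_g^2-o_g^2)+\sum_ga_g(i_g)=z$. Both $z$ and $\sum_g a_g(i_g)$ lie in $[0,B)$, so this holds if and only if
\begin{equation}
\label{eq:digits}
\sum_{g=1}^{k}a_g(i_g)=z\qquad\text{and}\qquad\sum_{g=1}^{\kappa}(i_g^2-o_g^2)=0 .
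\end{equation}
Thus a solution of \textsc{Prefix Sum} gives a solution of \SUM{k}.

Conversely, a solution of \SUM{k} gives indices $i_g=o_g-6x_g$, for $g\le k$, that satisfy the first equation. Their contribution to the second sum is $-6s$, where
\[
s=\sum_{g\le k}(2o_gx_g-6x_g^2)\qquad\text{satisfies}\qquad 0\le s\le4\kappa^2RN=R^2/4.
\]
By Lagrange's theorem, $s$ is the sum of the squares of four integers in $[0,R/2]$. For each of these integers $y$, take three consecutive groups $g,g+1,g+2$ among the last twelve, and choose the indices $o_g+y$, $o_{g+1}-2y$ and $o_{g+2}+y$. They are within range, and they contribute $2y(o_g-2o_{g+1}+o_{g+2})+6y^2=6y^2$. Hence the second equation in~(\ref{eq:digits}) holds too. \qed
\end{proof}

\begin{theorem}
\label{thm:UChard}
An instance $I$ of \SUM{k} can be turned in polynomial time into an equivalent instance of \UC{} of size $k^{O(1)}|I|$, in which agent 2 has $k+12$ identical jobs of weight one. Hence \UC{} is \textnormal{W[1]}-hard with respect to $k$, and under ETH it has no $f(k)\,|I|^{o(k)}$-time algorithm, even if the jobs of agent 2 are identical.
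\end{theorem}

\begin{proof}
Start from the \textsc{Prefix Sum} instance of Lemma~\ref{lem:prefix}. Let $g(i)=\lceil i/\ell\rceil$, let $\Delta_g$ be the sum of group $g$, and put
\[
\Delta=\sum_g\Delta_g,\qquad q=\Delta+1,\qquad K=(2\kappa+1)q,\qquad \Theta=(\kappa+1)q .
\]
Let $P_0=0$, $P_i=(K+\kappa-g(i))\delta_i$ for $1\le i\le m$, and $P_{m+1}=Kq$. Let $\Pi_i=P_0+\dots+P_i$. Since $0<\delta_1<\dots<\delta_m<q$, we have
\begin{equation}
\label{eq:gap}
P_{i+1}-P_i\ \ge\ K-\kappa\Delta\ >\ \Theta\qquad\text{for }0\le i\le m.
\end{equation}
Agent 2 has $\kappa$ jobs of length $q$ and weight one. Agent 1 has two jobs on each \emph{level} $i=1,\dots,m$, and one job on level $m+1$:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
&\text{length}&\text{due date}\\[2pt]
\text{short job of level }i & P_i & \Pi_i+(g(i)-1)q+\Delta\\
\text{long job of level }i & P_i+\delta_i & \Pi_i+g(i)q+\Delta\\
\text{final job} & P_{m+1} & \Pi_{m+1}+\kappa q+\Delta-z'
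\end{array}
\]
All due dates on level $i$ lie in $[\Pi_i,\Pi_i+\Theta)$. We set $A_1=m$, so that $e^*=m+1$, and
\[
A_2=\Gamma+Kz',\qquad\text{where}\quad\Gamma=\sum_{g=1}^\kappa\Big(\Pi_{(g-1)\ell}+gq+\sum_{h<g}\Delta_h\Big).
\]
There are $O(m)$ numbers, each polynomially bounded in $\kappa$ and $\Delta$, so the size is $k^{O(1)}|I|$.

\smallskip\noindent\emph{Canonical schedules.}
For indices $i_g\in\{(g-1)\ell,\dots,g\ell\}$, the \emph{canonical schedule} processes one job of each level, in order of level and without idle time. On level $i\le m$ it uses the short job if $i\le i_{g(i)}$, and the long job otherwise. Job $g$ of agent 2 is placed between levels $i_g$ and $i_g+1$. The unused jobs come last, and they are tardy.

A short job used on level $i$ is preceded by $g(i)-1$ jobs of agent 2, and a long one by $g(i)$. So all jobs used on levels $1,\dots,m$ are early. The final job completes at $\Pi_{m+1}+\kappa q+\Delta-\sum b_g$, so it is early if and only if $\sum b_g\ge z'$. For agent 2 we have
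\[
C_g=\Pi_{(g-1)\ell}+(K+\kappa-g)b_g+gq+\sum_{h<g}(\Delta_h-b_h),\qquad\text{and hence}\qquad\sum_gC_g=\Gamma+K\sum_gb_g .
\]
Therefore a canonical schedule is feasible if and only if $\sum b_g=z'$.

\smallskip\noindent\emph{Arbitrary schedules.}
It remains to turn a feasible schedule $\sigma$, in the form of Lemma~\ref{lem:normal}, into a feasible canonical one. Let $\lambda_1\le\dots\le\lambda_{m+1}$ be the levels of the selected jobs. We claim that $\lambda_r\ge r$ for all $r$. At the first $r$ for which this fails, the first $r$ selected jobs have total length at least $\Pi_{r-1}+P_1>\Pi_{r-1}+\Theta$. This exceeds all their due dates, which proves the claim. If $\lambda_r>r$ for some $r$, then by~(\ref{eq:gap}) the selected jobs have total length more than $\Pi_{m+1}+\Theta$, which is again impossible. So $\sigma$ selects exactly one job on each level, and processes these jobs in order of level.

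Let $j_g$ be the number of selected jobs before the $g$th job of agent 2. A selected job on a level $i>j_g$ completes no earlier than $\Pi_i+gq>\Pi_i+(g-1)q+\Delta$. Consequently $j_g\ge(g-1)\ell$, and on each level $i>j_g$ of group $g$ the selected job is the long one.

Let $\sigma'$ be the canonical schedule for $i_g=\min\{j_g,g\ell\}$. Every long job used by $\sigma'$ is selected in $\sigma$, and $i_g\le j_g$. So no job of agent 2 completes later in $\sigma'$ than in $\sigma$. If a job of agent 2 followed the final job in $\sigma$, then the cost of agent 2 in $\sigma$ would exceed its cost in $\sigma'$ by at least $P_{m+1}$, and would be at least $\Gamma+Kq>A_2$. Hence the final job follows all jobs of agent 2 in $\sigma$, and it completes no later in $\sigma'$. Thus $\sigma'$ is feasible. \qed
\end{proof}

\subsection{From schedules to paths}

Call a set of jobs of agent 1 \emph{$\tau$-feasible} if all of them are early when processed in EDD order from time $\tau$. Subsets of such a set are $\tau$-feasible, and all its due dates exceed $\tau$. For $S\subseteq\mathcal J$, let $\Lambda(S,a,\tau)$ be the least total length of a $\tau$-feasible set of $a$ jobs from $S$, or $\infty$ if there is none.

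We use Moore's algorithm~\cite{Moore}. It scans $S$ in EDD order and adds each job to a current set. If the new job is tardy, it removes a longest job from the set, say the one of largest index. The current set is $\tau$-feasible after each step, and the output $M(S,\tau)$ is a largest $\tau$-feasible subset of $S$. The first half of the next proof is essentially Lawler's observation~\cite{Lawler} that this set is also optimal when shorter jobs weigh more.

\begin{lemma}
\label{lem:moore}
$\Lambda(S,a,\tau)$ can be computed in polynomial time. As a function of $\tau$, it is non-decreasing and takes at most $n^2+1$ values.
\end{lemma}

\begin{proof}
Fix a number $x$ and let $S'=\{j\in S:p_j\le x\}$. We show by induction that whenever the run on $S$ holds a set $M$, the run on $S'$ holds $M\cap S'$. Let $j$ be the next job.
\begin{itemize}
\item If $j\notin S'$, the run on $S$ removes no job of $S'$.
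\item If $j\in S'$ and $M\subseteq S'$, both runs make the same step.
\item If $j\in S'$ and $M\not\subseteq S'$, the run on $S$ removes no job of $S'$. The run on $S'$ removes nothing, since $\tau+p(M\cap S')+p_j\le\tau+p(M)\le d_j$.
\end{itemize}
Hence, for every $x$, no $\tau$-feasible subset of $S$ has more jobs of length at most $x$ than $M(S,\tau)$ has. Equivalently, the $i$th smallest length in $M(S,\tau)$ is at most the $i$th smallest length in any $\tau$-feasible subset of $S$. So $\Lambda(S,a,\tau)$ is the sum of the $a$ smallest lengths in $M(S,\tau)$, or $\infty$ if $|M(S,\tau)|<a$.

For $\tau<\tau'$ the set $M(S,\tau')$ is $\tau$-feasible. Each of the $a$ smallest lengths is therefore non-decreasing in $\tau$, and changes at most $n-1$ times. This leaves at most $a(n-1)+1\le n^2$ finite values. \qed
\end{proof}

Let $H$ be the total length of all jobs, and let $\mathcal J_D=\{j\in\mathcal J:d_j\le D\}$. For $\tau\in\{0,\dots,H\}$ define
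\begin{equation}
\label{eq:Phi}
\Phi_{a,q}(\tau)=\min_{D\in\{0,d_1,\dots,d_n\}}\ \max\big\{D,\ \tau+\Lambda(\mathcal J_D,a,\tau)+q\big\},
\end{equation}
where values above $H$ are replaced by $\infty$. This is the earliest time at which a job of length $q$ can complete if we start at $\tau$, first process $a$ early jobs, and use no job that is due after this completion time. The last condition ensures that different parts of a schedule never use the same job. By Lemma~\ref{lem:moore}, $\Phi_{a,q}$ is non-decreasing.

\begin{lemma}
\label{lem:window}
There is a feasible schedule in which the jobs of agent 2 appear in the order $1,\dots,k$ if and only if there are integers $0=e_0\le e_1\le\dots\le e_k\le e^*$ such that the times
\[
\tau_0=0,\qquad\tau_g=\Phi_{e_g-e_{g-1},\,q_g}(\tau_{g-1})\quad(g=1,\dots,k)
\]
are finite and satisfy $\Lambda(\mathcal J,e^*-e_k,\tau_k)<\infty$ and $\sum_gv_g\tau_g\le A_2$.
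\end{lemma}

\begin{proof}
Suppose that such integers exist. From time $\tau_{g-1}$ process the $e_g-e_{g-1}$ jobs that attain the minimum in~(\ref{eq:Phi}), and let job $g$ of agent 2 complete at $\tau_g$. The jobs of agent 1 used here are early and have due dates in $(\tau_{g-1},\tau_g]$. From time $\tau_k$ process a $\tau_k$-feasible set of $e^*-e_k$ jobs, whose due dates exceed $\tau_k$. No job is used twice, so appending the remaining jobs gives a feasible schedule.

Conversely, take a schedule as in Lemma~\ref{lem:normal}. Let $e_g$ be the number of selected jobs before job $g$ of agent 2, and put $C_0=0$. Consider the selected jobs processed between $C_{g-1}$ and $C_g$, and let $D$ be their largest due date, or $0$ if there are none. They form a $C_{g-1}$-feasible subset of $\mathcal J_D$, and $D\le C_g$ by (iii). Hence $\Phi_{e_g-e_{g-1},q_g}(C_{g-1})\le C_g$. By monotonicity and induction, $\tau_g\le C_g$ for all $g$. This gives $\sum v_g\tau_g\le A_2$, and shows that the last $e^*-e_k$ selected jobs are $\tau_k$-feasible. \qed
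\end{proof}

Call a function $\varphi:\{0,\dots,H\}\to\{0,\dots,H\}\cup\{\infty\}$ \emph{simple} if it is non-decreasing and is given by a list of \emph{pieces}. These are intervals that partition the domain, on each of which $\varphi$ is either a constant (possibly $\infty$) or a translation $\tau\mapsto\tau+\eta$. We put $\varphi(\infty)=\infty$.

\begin{lemma}
\label{lem:pieces}
$\Phi_{a,q}$ is a simple function with $O(n^5)$ pieces, which can be found in polynomial time.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moore}, the domain splits into $O(n^3)$ intervals on which all the functions $\Lambda(\mathcal J_D,a,\cdot)$ are constant. Binary search finds these intervals. On each of them, $\Phi_{a,q}$ is built from $O(n)$ constants and translations by minima, maxima and a comparison with $H$. The relative order of these functions changes $O(n^2)$ times. \qed
\end{proof}

For a fixed order of the jobs of agent 2, we have now reduced \UC{} to the following problem.

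\begin{definition}[The \textsc{Layered Path} problem]
The input has layers $V_0,\dots,V_{k+1}$ of at most $\nu$ nodes each, with $|V_0|=|V_{k+1}|=1$, and a simple function $\varphi_{uu'}$ on a common domain $\{0,\dots,H\}$ for all $u\in V_{g-1}$ and $u'\in V_g$. It also has an integer $\alpha_g$ for each layer, an integer $\beta(u)$ for each node, and a bound $A$. A path $u_0,\dots,u_{k+1}$ with $u_g\in V_g$ defines $\tau_0=0$ and $\tau_g=\varphi_{u_{g-1}u_g}(\tau_{g-1})$. Decide whether some path has $\tau_{k+1}<\infty$ and cost $\sum_{g=1}^{k+1}(\alpha_g\tau_g+\beta(u_g))\le A$.
\end{definition}

Indeed, take $V_0=\{0\}$, and let $V_1,\dots,V_k$ be copies of $\{0,\dots,e^*\}$. The arc from $e\in V_{g-1}$ to $e'\in V_g$ carries $\Phi_{e'-e,q_g}$ if $e\le e'$, and the constant $\infty$ otherwise. The arc leaving $e\in V_k$ maps $\tau$ to $0$ if $\Lambda(\mathcal J,e^*-e,\tau)<\infty$, and to $\infty$ otherwise. Put $\alpha_g=v_g$ for $g\le k$, $\alpha_{k+1}=0$, $\beta=0$ and $A=A_2$. Lemmas~\ref{lem:window} and~\ref{lem:pieces} give:

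\begin{corollary}
\label{cor:UCpath}
For each order of the jobs of agent 2, \UC{} restricted to this order reduces in polynomial time to \textnormal{\textsc{Layered Path}} with $\nu\le n+1$.
\end{corollary}

\subsection{An algorithm with exponent $k/2$, and a reduction to $k$-SUM}

Let $L$ denote the size of a \textsc{Layered Path} instance. The cost of a subpath $u_s,\dots,u_t$ is the part of the cost with $s<g\le t$. Both this cost and $\tau_t$ depend on the entry value $\tau_s$. The next lemma shows that the dependence has a short description. It rests on the fact, familiar from time-dependent shortest paths~\cite{FHS}, that numbers of pieces add up when monotone functions are composed.

\begin{lemma}
\label{lem:records}
Given a subpath $u_s,\dots,u_t$, the entry values $\tau_s$ for which $\tau_t<\infty$ can be partitioned in $L^{O(1)}$ time into $O(L)$ intervals with the following property. For each interval one can compute an index $j\in\{s,\dots,t\}$ and integers $\eta,\gamma$ such that, on this interval, $\tau_t=\varepsilon\tau_s+\eta$ and the cost is $\mu\tau_s+\gamma$. Here $\mu=\alpha_{s+1}+\dots+\alpha_j$, and $\varepsilon$ is $1$ if $j=t$ and $0$ otherwise.
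\end{lemma}

\begin{proof}
Each $\tau_g$ is a non-decreasing function of $\tau_s$. As $\tau_s$ grows, the piece used on any given arc therefore only moves to the right. So the sequence of pieces used along the subpath changes $O(L)$ times, and binary search finds the changes. On an interval without a change, let $j$ be the largest index such that all arcs from layer $s$ to layer $j$ use translations. Then $\tau_g-\tau_s$ is constant for $g\le j$, and $\tau_g$ is constant for $g>j$. \qed
\end{proof}

We call such an interval $[l,l']$, together with $\eta$ and $\gamma$, a \emph{record} of \emph{type} $j$. For fixed $s$ and $t$, the slopes $\varepsilon$ and $\mu$ depend only on the type. This allows us to meet in the middle, as Horowitz and Sahni~\cite{HS} do for knapsack.

\begin{lemma}
\label{lem:mitm}
\textnormal{\textsc{Layered Path}} is solvable in $\nu^{k/2}L^{O(1)}$ time.
\end{lemma}

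\begin{proof}
Let $s=\lceil k/2\rceil$. Try every node $u_s\in V_s$ and every type for the subpath from layer $s$ to layer $k+1$. This fixes $\mu$. There are at most $\nu^{k/2}$ subpaths on either side of $u_s$. Each subpath from $V_0$ to $u_s$ with finite $\tau_s$ gives the point $\tau_s$, which we label with the cost of the subpath plus $\mu\tau_s$. Each record of the chosen type of a subpath from $u_s$ to $V_{k+1}$ gives an interval, which we label with $\gamma$. We need a point and an interval containing it whose labels add up to at most $A$. To find them, sort all points and endpoints and sweep from left to right, keeping the labels of the current intervals in a search tree. \qed
\end{proof}

\begin{lemma}
\label{lem:tosum}
Let $1\le r\le k+1$ and $h=\lceil(k+1)/r\rceil$. From an instance of \textnormal{\textsc{Layered Path}} one can construct $L^{O(r)}$ instances of \SUM{r}, each in time and of size $\nu^hL^{O(1)}$, such that the given instance is a yes-instance if and only if one of them is.
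\end{lemma}

\begin{proof}
Divide the $k+1$ steps of a path into $r$ consecutive non-empty blocks of at most $h$ steps. Try all choices of the nodes between the blocks and of one type for each block. There are $L^{O(r)}$ choices, and each fixes the slopes $\varepsilon_i,\mu_i$ of every block $i$. For block $i$, list the records of the chosen type of all subpaths between its two end nodes. There are $O(\nu^hL)$ of them. Discard the choice if a list is empty.

A solution consistent with the choice amounts to one record $([l_i,l_i'],\eta_i,\gamma_i)$ from each list such that
\[
l_i\le\xi_i\le l_i'\quad(i=1,\dots,r)\qquad\text{and}\qquad\sum_{i=1}^r(\mu_i\xi_i+\gamma_i)\le A,
\]
where $\xi_1=0$ and $\xi_{i+1}=\varepsilon_i\xi_i+\eta_i$ are the entry values of the blocks. As the slopes are fixed, each $\xi_i$ is a fixed linear combination of $\eta_1,\dots,\eta_{i-1}$. So each of these $2r+1$ inequalities has the form $y_1+\dots+y_r\le Y$, where $Y$ is a constant and $y_i$ depends only on the $i$th record. By adding constants to both sides, we make all these numbers non-negative and smaller than $2^b$, with $b=L^{O(1)}$.

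Apply Lemma~\ref{lem:bits} to each inequality, and try all ways to pick one of the listed equations for each of them. There are at most $(2r(b+1))^{2r+1}=L^{O(r)}$ ways. Discard those with a negative right-hand side. Every record now has a vector of $2r+1$ integers in $[0,2^b)$, and the vectors of the chosen records must add up to a given vector with entries in the same range. Read the vectors as numbers in base $r2^b$. No carries occur, so we obtain an equivalent instance of \SUM{r}. \qed
\end{proof}

\begin{theorem}
\label{thm:UC}
\UC{} is solvable in $k^{O(k)}n^{k/2}|I|^{O(1)}$ time. For every real $c\ge0$, it is solvable in $f(k)\,|I|^{ck+o(k)}$ time if and only if \SUM{k} is.
\end{theorem}

\begin{proof}
Try all $k!$ orders of the jobs of agent 2 and apply Corollary~\ref{cor:UCpath}. We only use that the resulting instances have $\nu\le k(n+1)$ and $L=|I|^{O(1)}$. The first statement follows from Lemma~\ref{lem:mitm}.

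Suppose that \SUM{k} is solvable in $f(k)\,|I|^{ck+o(k)}$ time. Apply Lemma~\ref{lem:tosum} with $r=\lceil\sqrt k\,\rceil$, so that $h\le\sqrt k+2$. We get $k!\,|I|^{O(r)}$ instances of \SUM{r}, each of size at most $k^h|I|^{h+O(1)}$. Up to a factor that depends only on $k$, constructing and solving them takes time $|I|$ to the power
\[
O(r+h)+(h+O(1))(cr+o(r))=ck+o(k).
\]
The converse follows from Theorem~\ref{thm:UChard}, which adds $12$ to the parameter and multiplies the size by $k^{O(1)}$. \qed
\end{proof}

\subsection{Unit processing times}

The jobs of agent 2 in Theorem~\ref{thm:UChard} are identical but long. We show next that long jobs are needed, however large the other numbers are. Let $Q=\sum_gq_g$.

\begin{theorem}
\label{thm:unit}
\UC{} is solvable in $2^kQ\,|I|^{O(1)}$ time. It is solvable in polynomial time if agent 2 has unit processing times, and in $2^k|I|^{O(1)}$ time if the jobs of agent 1 all have the same length.
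\end{theorem}

\begin{proof}
Let $\theta(e)$ be the largest $\tau\in\{0,\dots,H\}$ with $\Lambda(\mathcal J,e^*-e,\tau)<\infty$, or $-\infty$ if there is none. Every solution in Lemma~\ref{lem:window} has $\tau_g\le\theta(e_g)$ for all $g$, since its schedule processes $e^*-e_g$ early jobs after time $\tau_g$. The condition on $\Lambda$ in that lemma is exactly $\tau_k\le\theta(e_k)$.

We search over states $(\mathcal R,e,\tau)$, where $\mathcal R$ is the set of completed jobs of agent 2, starting from $(\emptyset,0,0)$. A step chooses $g\notin\mathcal R$ and $e'\in\{e,\dots,e^*\}$. It leads to $(\mathcal R\cup\{g\},e',\tau')$ with $\tau'=\Phi_{e'-e,q_g}(\tau)$, at cost $v_g\tau'$. States with $\tau>\theta(e)$ are discarded. By Lemma~\ref{lem:window}, we need the least cost of reaching a state with $|\mathcal R|=k$.

If $\tau\le\theta(e)-Q$, then all remaining jobs of agent 2 can be processed at once, and no continuation is cheaper than doing so by Smith's rule~\cite{Smith}. Hence only states with $\theta(e)-Q<\tau\le\theta(e)$ have to be expanded. There are at most $2^k(n+1)Q$ of them, and a shortest path computation proves the first statement. If agent 2 has unit processing times, then $Q=k$, and its jobs can be taken by non-increasing weight. Only $k+1$ sets $\mathcal R$ remain, so the time is polynomial.

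Finally, suppose that all jobs of agent 1 have length $p$. Here the usual dynamic program over the EDD order applies. A state $(\mathcal R,j,e)$ says that $e$ of the first $j$ jobs of agent 1 have been selected, and it determines the current time $ep+\sum_{g\in\mathcal R}q_g$. A step skips job $j+1$, appends it if it would be early, or appends a job of agent 2 and pays its weighted completion time. By Lemma~\ref{lem:normal}, it suffices to find the least cost of a state with $|\mathcal R|=k$ and $e=e^*$. There are $O(2^kn^2)$ states. \qed
\end{proof}

\section{Weighted Number of Just-in-Time Jobs}
\label{sec:E}

For \EC{} both directions are simpler. Unlike \UC, it stays hard when agent 2 has unit processing times.

\subsection{Intractability with respect to $k$}

\begin{theorem}
\label{thm:EChard}
For $k\ge2$, an instance $I$ of \SUM{k} can be turned in polynomial time into an equivalent instance of \EC{} of size $k^{O(1)}|I|$, in which agent 2 has $k$ jobs of length and weight one. Hence \EC{} is \textnormal{W[1]}-hard with respect to $k$, and under ETH it has no $f(k)\,|I|^{o(k)}$-time algorithm, even for such jobs.
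\end{theorem}

\begin{proof}
Let $B=1+z+k\max_g\max X_g$, and define
\[
\mathcal Y=\big\{\,2\big(x+B(k+1)^{g-1}\big):1\le g\le k,\ x\in X_g\,\big\},\qquad Z=2\Big(z+B\sum_{g=1}^k(k+1)^{g-1}\Big).
\]
The elements of $\mathcal Y$ are distinct even numbers in $[2,Z)$. Some $k$ of them add up to $Z$ if and only if $I$ is a yes-instance. To see this, halve the numbers, compare the remainders modulo $B$, and then compare the digits of the quotients in base $k+1$.

For each $y\in\mathcal Y$, agent 1 gets a job of weight $Z-y$ that is JIT when processed in the \emph{slot} $(y-1,y]$. For each maximal subinterval of $(0,Z]$ that is disjoint from all slots, it gets a \emph{filler} job of weight $kZ$ that is JIT when processed in exactly this subinterval. Let $A_1$ be the total weight of agent 1 minus $(k-1)Z$, and let $A_2=Z$.

In a feasible schedule all fillers are JIT, and all jobs of agent 2 complete by time $Z$. Any two slots are separated by a filler, so agent 2 occupies $k$ distinct slots, ending at times $y_1,\dots,y_k$. Its bound gives $\sum y_g\le Z$. The bound of agent 1 gives $\sum(Z-y_g)\le(k-1)Z$, that is, $\sum y_g\ge Z$. Conversely, if $k$ elements of $\mathcal Y$ add up to $Z$, give their slots to agent 2, process the $k$ displaced jobs after time $Z$, and process all other jobs just in time. Both bounds are met. \qed
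\end{proof}

\subsection{An algorithm with exponent $k/2$, and a reduction to $k$-SUM}

We use \textsc{Layered Path} again. This time the nodes are completion times, and the value carried along a path is the weight that agent 1 has lost so far.

\begin{lemma}
\label{lem:ECpath}
For each order of the jobs of agent 2, \EC{} restricted to this order reduces in polynomial time to \textnormal{\textsc{Layered Path}} with $\nu\le k(n+1)$.
\end{lemma}

\begin{proof}
Number the jobs of agent 2 in the given order. In a feasible schedule, move the jobs of agent 1 that are not JIT to the end. Then shift the jobs of agent 2 to the left, one after another, until each starts at time $0$, at the due date of a JIT job, or at the completion of the previous job of agent 2. The schedule stays feasible, and $C_g$ now belongs to
\[
V_g=\big\{D+q_h+\dots+q_g:\ D\in\{0,d_1,\dots,d_n\},\ 1\le h\le g\big\}.
\]
Put $V_0=\{0\}$, $V_{k+1}=\{\infty\}$ and $q_{k+1}=0$. Let $H=\sum_jw_j-A_1$ be the weight that agent 1 may lose. If $H<0$, the instance is infeasible.

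Let $C\in V_{g-1}$ and $C'\in V_g$. If $C>C'-q_g$, the arc from $C$ to $C'$ carries the constant $\infty$. Otherwise, compute the largest weight of a set of jobs whose intervals $(d_j-p_j,d_j]$ are pairwise disjoint and contained in $(C,C'-q_g]$. This is weighted interval scheduling, and takes polynomial time. Subtract the result from the total weight of the jobs with $C<d_j\le C'$, and call the difference $\eta$. Then $\eta\ge0$. The arc maps $\tau$ to $\tau+\eta$ if this is at most $H$, and to $\infty$ otherwise.

For given completion times of agent 2, the gaps between its jobs can be filled independently. So the values $\eta$ along a path add up to the least weight that agent 1 loses, and $\tau_{k+1}<\infty$ exactly when the jobs of agent 2 are disjoint, appear in the given order, and allow agent 1 to meet its bound. It remains to put $\alpha=0$, $\beta(C)=v_gC$ for $C\in V_g$ and $g\le k$, $\beta(\infty)=0$, and $A=A_2$. \qed
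\end{proof}

The proof of Theorem~\ref{thm:UC} now applies unchanged, with Lemma~\ref{lem:ECpath} in place of Corollary~\ref{cor:UCpath} and Theorem~\ref{thm:EChard} in place of Theorem~\ref{thm:UChard}.

\begin{theorem}
\label{thm:EC}
\EC{} is solvable in $k^{O(k)}n^{k/2}|I|^{O(1)}$ time. For every real $c\ge0$, it is solvable in $f(k)\,|I|^{ck+o(k)}$ time if and only if \SUM{k} is.
\end{theorem}

\section{Conclusions and Open Problems}

The two cases left open in~\cite{HKSTW} form a third class, between the FPT problems and those that are NP-hard for constant $k$. They are polynomial for each fixed $k$, and the degree of the polynomial grows at the same rate as for \SUM{k}. Table~\ref{tab} summarizes our results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
\ Criterion of agent 1\ &\ Restriction &\ Result\\
\hline
\ $\sum w^{(1)}_jC^{(1)}_j$ &\ all weights one, or all lengths one\ &\ equivalent to \textsc{Convex IP} (Th.~\ref{thm:IP})\\
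\hline
\ $\sum U^{(1)}_j$ &\ none, or identical jobs of agent 2 &\ W[1]-hard, equivalent to \SUM{k} (Th.~\ref{thm:UChard},~\ref{thm:UC})\ \\
&\ unit lengths for agent 2 &\ polynomial (Th.~\ref{thm:unit})\\
&\ equal lengths for agent 1 &\ FPT (Th.~\ref{thm:unit})\\
\hline
\ $\sum w^{(1)}_jE^{(1)}_j$ &\ none, or unit jobs of agent 2 &\ W[1]-hard, equivalent to \SUM{k} (Th.~\ref{thm:EChard},~\ref{thm:EC})\\
\hline
\end{tabular}
\medskip
\caption{\label{tab}Results for the parameter $k$ when the criterion of agent 2 is $\sum w_j^{(2)}C_j^{(2)}$.}
\end{table}

We close with three questions.
\begin{enumerate}
\item The reductions from \SUM{k} lose only a constant in the exponent, while the reduction to it loses a term of order $\sqrt k$. Can this loss be made constant too?
\item The proof of Theorem~\ref{thm:UChard} uses many distinct lengths. Is \UC{} FPT with respect to $k$ together with the number of distinct processing times?
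\item The algorithm of Lemma~\ref{lem:mitm} stores about $n^{k/2}$ records. Enumerating the counts in Lemma~\ref{lem:window} needs only polynomial space, but has exponent $k$. What is the best exponent in polynomial space?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ALW} A. Abboud, K. Lewi, R. Williams. Losing weight by gaining edges. In \emph{Proc. ESA}, 2014.

\bibitem{book} A. Agnetis, J.-C. Billaut, S. Gawiejnowicz, D. Pacciarelli, A. Soukhal. \emph{Multiagent Scheduling: Models and Algorithms}. Springer, 2014.

\bibitem{AMPP} A. Agnetis, P.B. Mirchandani, D. Pacciarelli, A. Pacifici. Scheduling problems with two competing agents. \emph{Operations Research} 52, 2004.

\bibitem{BS} K.R. Baker, J.C. Smith. A multiple-criterion model for machine scheduling. \emph{Journal of Scheduling} 6, 2003.

\bibitem{CYG} R. Chen, J. Yuan, Y. Gao. The complexity of CO-agent scheduling to minimize the total completion time and total number of tardy jobs. \emph{Journal of Scheduling} 22, 2019.

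\bibitem{DER} D. Dadush, F. Eisenbrand, T. Rothvoss. From approximate to exact integer programming. In \emph{Proc. IPCO}, 2023.

\bibitem{DF} R.G. Downey, M.R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoretical Computer Science} 141, 1995.

\bibitem{FHS} L. Foschini, J. Hershberger, S. Suri. On the complexity of time-dependent shortest paths. \emph{Algorithmica} 68, 2014.

\bibitem{HH} K. Heeger, D. Hermelin. Minimizing the weighted number of tardy jobs is W[1]-hard. arXiv:2401.01740, 2024.

\bibitem{HKSTW} D. Hermelin, J.-M. Kubitza, D. Shabtay, N. Talmon, G. Woeginger. Scheduling two agents on a single machine: A parameterized analysis of NP-hard problems. arXiv:1709.04161, 2017. Preliminary version in \emph{Proc. IPEC}, 2015.

\bibitem{HST} D. Hermelin, D. Shabtay, N. Talmon. On the parameterized tractability of the just-in-time flow-shop scheduling problem. arXiv:1709.04169, 2017.

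\bibitem{HS} E. Horowitz, S. Sahni. Computing partitions with applications to the knapsack problem. \emph{Journal of the ACM} 21, 1974.

\bibitem{Lawler} E.L. Lawler. Sequencing to minimize the weighted number of tardy jobs. \emph{RAIRO Recherche Op\'erationnelle} 10, 1976.

\bibitem{Lenstra} H.W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research} 8, 1983.

\bibitem{LPW} J.Y.-T. Leung, M. Pinedo, G. Wan. Competitive two-agent scheduling and its applications. \emph{Operations Research} 58, 2010.

\bibitem{MvB} M. Mnich, R. van Bevern. Parameterized complexity of machine scheduling: 15 open problems. arXiv:1709.01670, 2017.

\bibitem{Moore} J.M. Moore. An $n$ job, one machine sequencing algorithm for minimizing the number of late jobs. \emph{Management Science} 15, 1968.

\bibitem{NLZ} J. Nederlof, E.J. van Leeuwen, R. van der Zwaan. Reducing a target interval to a few exact queries. In \emph{Proc. MFCS}, 2012.

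\bibitem{NCY} C.T. Ng, T.C.E. Cheng, J.J. Yuan. A note on the complexity of the problem of two-agent scheduling on a single machine. \emph{Journal of Combinatorial Optimization} 12, 2006.

\bibitem{PW} M. P\u{a}tra\c{s}cu, R. Williams. On the possibility of faster SAT algorithms. In \emph{Proc. SODA}, 2010.

\bibitem{RR} V. Reis, T. Rothvoss. The subspace flatness conjecture and faster integer programming. In \emph{Proc. FOCS}, 2023.

\bibitem{SDK} D. Shabtay, O. Dover, M. Kaspi. Single-machine two-agent scheduling involving a just-in-time criterion. \emph{International Journal of Production Research} 53, 2015.

\bibitem{Smith} W.E. Smith. Various optimizers for single-stage production. \emph{Naval Research Logistics Quarterly} 3, 1956.

\bibitem{VW} V. Vassilevska Williams, R. Williams. Finding, minimizing, and counting weighted subgraphs. \emph{SIAM Journal on Computing} 42, 2013.

\end{thebibliography}

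\end{document}
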